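# Loss of Low-Thrust Controllability above the Atmosphere of a Rotating, Slightly Triaxial Planet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Around a spherical planet, any positive thrust can transfer a satellite between any two elliptic orbits which avoid the atmosphere. We show that this fails once the gravity terms $J_2$ and $C_{22}$ are included. We assume that the planet rotates, that its day exceeds two revolutions of a grazing satellite, that $C_{22}$ is a fixed nonzero multiple of $J_2^2$, and that $J_2>0$ is small enough. Then, for every small bound $\varepsilon$ on the thrust acceleration, there are at least $c\,\varepsilon^{-4/5}$ uncontrolled periodic orbits above the atmosphere, no two of which can be joined without entering it. The same count holds when the $C_{22}$ term is replaced by any member of an open dense set of fields of size $J_2^2$, the orbits being then maintained by a thrust smaller than every power of $\varepsilon$. For these fields and a generic nearby position and radius of the atmosphere, controllability also fails between uncontrolled orbits.

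## 1 Introduction

The motion of an artificial satellite is Keplerian to a first approximation. The main correction comes from the oblateness $J_2$ of the planet. The remaining gravity harmonics turn with the planet and, for the Earth, are of order $J_2^2$. Electric propulsion provides very small accelerations, so one has to know whether a small acceleration is enough to move a satellite from one orbit to another.

Without state constraints, the answer follows from Bonnard's theorem on recurrent drifts, Ref. [2]. The Keplerian case is treated in Refs. [3, 4], and recent general results on periodic and nonwandering drifts are in Refs. [5, 6]. Chen and Chitour, Ref. [1], added the constraint that the satellite remain above the atmosphere. They found that orbital insertion and de-orbiting require a positive limiting thrust, whereas the orbital transfer problem (OTP) is controllable with any positive thrust. Their proof uses the fact that the Keplerian ellipses avoiding the atmosphere fill a connected open invariant set. For a nonspherical planet this fact is not available, and to our knowledge the question has not been settled.

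In this paper we show that the answer is then negative. Throughout, the rotation rate is positive and less than half the mean motion of a grazing satellite, the potential is the Keplerian one plus the $J_2$ term plus a fixed field scaled by $J_2^2$, and $J_2$ is small enough.

- When that field is the $C_{22}$ term, there are at least $c\,\varepsilon^{-4/5}$ uncontrolled periodic orbits which are mutually inaccessible with a small acceleration $\varepsilon$. A satellite starting on one of them either enters the atmosphere or keeps returning to within $C\varepsilon^{2/5}$ of it (Theorem 1).
- For an open dense set of fields, the same holds for periodic orbits maintained by a thrust smaller than every power of $\varepsilon$ (Theorem 2).
- For those fields and a generic sphere bounding the atmosphere, close to the nominal one, infinitely many uncontrolled periodic orbits are trapped, each for a small enough thrust (Theorem 3).

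The mechanism is as follows. On an invariant torus, the perigee distance depends on two angles. If its minimum lies about $d^2$ below the top of the atmosphere, the forbidden angles form a disc of radius about $d$. The perigees of a resonant orbit form a lattice, which may straddle this disc. At fixed frequency ratios, the perigee is highest on nearly polar orbits, so a satellite there can climb only by changing these ratios. The lattice then drifts, and with a thrust much smaller than $d^5$ one of its points enters the disc before the manoeuvre ends. There are at least $c\,d^{-4}$ such resonances.

That a resonance can prevent close approaches is classical, Ref. [8], and resonance capture under a prescribed low-thrust law is studied in Ref. [7]. The obstruction found here holds for all controls. Our tools are averaging as in Ref. [9], the smooth KAM theory of Refs. [10, 11], the use of Ref. [12] to find rational points near a curve as in Ref. [13], and the constructions of periodic orbits of Refs. [14, 15].

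Section 2 gives the model and the definitions. Section 3 studies the drift near the polar orbits which graze the atmosphere. The controllability results are proved in Section 4, and Section 5 concludes. Two quoted theorems are stated in the Appendix.

## 2 Notations and definitions

### 2.1 Dynamics

We choose units in which the gravitational constant $\mu$ and the radius of the atmosphere are $1$. The planet lies in a ball of radius $r_e<1$ and turns about $\mathbf 1_z$ at a fixed rate $\Omega$, with
$$0<\Omega<1/2 .$$
For the Earth, $\Omega\approx0.06$. Let $\mathbf r=(x,y,z)$ be the position and $\mathbf v$ the inertial velocity, both written in axes attached to the planet, and let $r=\|\mathbf r\|$. The control system is
$$
\Sigma_\varepsilon:\quad \dot{\mathbf r}=\mathbf v-\Omega\,\mathbf 1_z\times\mathbf r,\qquad \dot{\mathbf v}=-\nabla V(\mathbf r)-\Omega\,\mathbf 1_z\times\mathbf v+\mathbf u,\qquad \|\mathbf u\|\le\varepsilon,
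$$
with measurable controls, where
$$
V=-\frac1r+\delta Z+\delta^2W,\qquad Z=\frac{3z^2-r^2}{2r^5},\qquad \delta=J_2r_e^2 .
$$
The field $W$ belongs to the Banach space $\mathcal E$, with the sup norm, of functions which are continuous for $r\ge r_e$, harmonic for $r>r_e$ and $O(r^{-3})$ at infinity.

We use the Delaunay variables $I=(L,G,H)=(\sqrt a,\ L\sqrt{1-e^2},\ G\cos i)$ and $\theta=(\ell,g,h)$. The angles are the mean anomaly, the argument of perigee and the longitude of the node in the rotating axes. The drift has Hamiltonian
$$
\mathcal H=-\frac1{2L^2}-\Omega H+\delta Z+\delta^2W,
$$
and the Keplerian perigee distance is $r_p(I)=a(1-e)$.

**Definition 1 (Triaxial field).** The field $W$ is *triaxial* if it is a nonzero multiple of $(x^2-y^2)/r^5$. This is the $C_{22}$ term.

Adding $\pi$ to $g$ or $h$, or applying $\mathcal R(I,\theta)=(I,-\theta)$, only changes the signs of $x,y,z$. For a triaxial field these maps therefore preserve $\mathcal H$ and $r$. In that case *we always take $g$ and $h$ modulo $\pi$*. Nothing is lost, since trajectories project to this finite quotient and its periodic orbits lift to periodic orbits.

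### 2.2 Admissible controlled trajectories

**Definition 2 (Parking orbit).** A trajectory is *admissible* if $r>1$ along it. A *parking orbit* is a periodic admissible trajectory. Its *cost* is the essential supremum of $\|\mathbf u\|$, and it is *free* if its cost is zero.

**Definition 3 (Separated and trapped orbits).** Two parking orbits are *$\varepsilon$-separated* if no admissible trajectory of $\Sigma_\varepsilon$ leads from either one to the other. A parking orbit is *$\varepsilon$-trapped below altitude $\zeta$* if every admissible trajectory of $\Sigma_\varepsilon$, defined on $[0,\infty)$ or on $(-\infty,0]$ and lying on the orbit at time $0$, satisfies $\liminf_{|t|\to\infty}r\le1+\zeta$.

**Remark 1.** For $\delta=0$, any two parking orbits of negative Keplerian energy and of cost at most $\varepsilon'<\varepsilon$ can be joined in both directions. Indeed, $\Sigma_\varepsilon$ is controllable in the connected set $\mathcal P^+$ of elliptic states with $r_p>1$, by Refs. [1, 2]. At the lowest point of a parking orbit, $\dot r=0$ and $r^{-2}-G^2r^{-3}\le\varepsilon'$. If $G^2\ge r$, this point is in $\mathcal P^+$. Otherwise a radial thrust of size at most $\varepsilon'$ keeps $r$ constant while the remaining thrust makes the orbit circular, in either direction of time.

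## 3 Study of the drift vector field

### 3.1 Normal form

Let $e_0\in(0,1)$ and $I_0=(L_0,G_0,0)=((1-e_0)^{-1/2},(1+e_0)^{1/2},0)$. This is a polar orbit with $r_p=1$. We always choose $e_0$ so that $\Omega L_0^3$ is Diophantine, which holds for almost every $e_0$. The mean of $Z$ over $\ell$ is
$$\bar Z=\frac{G^2-3H^2}{4L^3G^5}.$$

**Lemma 1.** *For every $N\ge4$ there are a symplectic map $\Phi_\delta$ and a function $K(I,\delta)$, analytic in $(I,\theta,\delta)$ near $\{I_0\}\times\mathbb T^3\times\{0\}$, such that*
$$
\mathcal H\circ\Phi_\delta=K+O\big((|\delta|+|L-L_0|)^N\big),\qquad K=-\frac1{2L^2}-\Omega H+\delta\bar Z+O(\delta^2).
$$
*Moreover $\Phi_\delta=\mathrm{id}+\delta\Phi_1+O(\delta^2)$ with $\Phi_1$ independent of $h$. If $W$ is triaxial, $\Phi_\delta$ commutes with $\mathcal R$.*

*Proof.* We compose time-one Hamiltonian flows. Averaging $Z$ over $\ell$, with a generator independent of $h$, gives $K_0+\delta\bar Z+\delta^2P$, where $K_0=-1/(2L^2)-\Omega H$.

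Expand $\delta^2P$ in the monomials $\delta^j(L-L_0)^k$, $j\ge2$, and give them the weight $2j+k$. Suppose that its terms of weight less than $n$ are independent of $\theta$, where $n\ge4$. Split each coefficient of weight $n$ as $f_0(G,H)+f_1(G,H,g)+f_2(G,H,\theta)$, where $f_1$ has zero mean in $g$ and $f_2$ has zero mean in $(\ell,h)$. The equations
$$
\partial_G\bar Z(L_0,G,H)\,\partial_g\chi_1=f_1,\qquad (L_0^{-3}\partial_\ell-\Omega\partial_h)\chi_2=f_2
$$
have analytic solutions of zero mean, by $\partial_G\bar Z(I_0)\ne0$ and the Diophantine condition. Let $\chi$ be the sum of the functions $(L-L_0)^k(\delta^{j-1}\chi_1+\delta^j\chi_2)$.

Since $\chi_1$ commutes with $K_0$, the bracket of $K_0+\delta\bar Z$ with $\chi$ cancels the terms $f_1,f_2$, up to terms of higher weight. A Poisson bracket lowers the total weight by at most one, and $\chi$ has weight at least $n-2\ge2$. Hence $\{\delta^2P,\chi\}$ and all iterated brackets have weight greater than $n$. All new terms are divisible by $\delta^2$. We repeat this step up to weight $2N$.

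The terms of order $\delta$ in the generators do not depend on $h$. If $\mathcal H$ is even in $\theta$, all generators are odd, so their flows commute with $\mathcal R$. ∎

Put $\omega=\partial_IK$, and define the *rotation vector* $\alpha=(\omega_2,\omega_3)/\omega_1$. Then
$$
\frac{\alpha_1}\delta=\frac{3(5H^2-G^2)}{4G^6}+O(\delta),\qquad \alpha_2=-\Omega L^3+O(\delta). \tag{1}
$$
With $s=H$, the functions $(\alpha_1/\delta,\alpha_2,s)$ are coordinates near $I_0$, depending analytically on $\delta$ up to $\delta=0$. We write $I=(\alpha,s)$.

### 3.2 The perigee distance on a torus

For a map $\Psi$ close to the identity and $\phi=(g,h)$, define
$$
F_\Psi(I,\phi)=\min_{|\ell|\le\pi}\ r\big(\Psi(I,\ell,\phi+\ell\alpha(I))\big). \tag{2}
$$
On a Keplerian ellipse with $e>0$, the function $r$ has a single nondegenerate minimum, at $\ell=0$. So the minimum in Eq. (2) is attained at one point near $0$, which depends smoothly on $(I,\phi)$. By Lemma 1, $F^0=F_{\Phi_\delta}$ is analytic and has the form
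$$
F^0=r_p(I)+\delta F_1(I,g)+\delta^2F_2(I,g,h)+O(\delta^3). \tag{3}
$$

Let $B(g,h)$ be the integral of the rate of change of $r_p$ due to the force $-\nabla W$, taken along one Keplerian revolution starting from $(I_0,0,g,h)$. Let $\bar B(g)$ be its mean in $h$. Put $\nu=-3\pi/(2G_0^4)$ and $\beta=-2\pi\Omega L_0^3$.

**Lemma 2.** *At $I=I_0$,*
$$
\partial_gF_1=\frac{4-e_0}{16G_0^2}\,\partial_g\cos2g+\frac{\bar B}\nu,\qquad F_2(g,h+\beta)-F_2(g,h)=B-\bar B. \tag{4}
$$

*Proof.* Let $\Delta r$ be the change of $r$ from one perigee of a free trajectory to the next. It has no term of order $\delta$, whatever the initial elements, because $\bar Z$ is independent of the angles. For initial elements $(I_0,0,g,h)+O(\delta)$ we thus have
$$\Delta r=\delta^2\big(A(g)+B(g,h)\big)+O(\delta^3),$$
where $A$ is the coefficient for $W=0$.

On bounded time intervals, $\Phi_\delta(I_0,\theta+t\omega)$ is within $O(\delta^3)$ of a free trajectory. Hence $\Delta r=F^0(\phi+2\pi\alpha)-F^0(\phi)+O(\delta^3)$. By Eq. (1), the terms of order $\delta^2$ give
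$$\nu\,\partial_gF_1+F_2(g,h+\beta)-F_2(g,h)=A+B. \tag{5}$$

It remains to compute $A$. For $W=0$, a polar orbit stays in an inertial plane. Let $\lambda$ be the argument of latitude, let a prime denote $d/d\lambda$, and put $w=1/r$, $p=G^2$ and $\Pi=(1-3\cos2\lambda)/4$. Then $Z=\Pi w^3$ and
$$
p'=-3\delta w\sin2\lambda,\qquad p(w''+w)+\tfrac12p'w'=1-3\delta\Pi w^2 .
$$
It follows that $Q=p+\delta\big(w'\sin2\lambda-2w\cos2\lambda+\frac{\cos2\lambda}{2p}\big)$ satisfies
$$
Q'=\frac{\delta^2\sin2\lambda}p\Big(\frac{3w\cos2\lambda}{2p}-3\Pi w^2+\frac32ww'\sin2\lambda\Big).
$$
Insert $w=(1+e\cos(\lambda-g))/p+O(\delta)$ and integrate over one revolution. Only the constant part of $\Pi$ contributes, and
$$\Delta Q=-\frac{3\pi e^2}{8p^3}\delta^2\sin2g+O(\delta^3).$$
At a perigee, the conserved inertial energy equals
$$
\tfrac12Qw^2-w+\tfrac14\delta w^3+\tfrac14\delta w^2(w-1/p)\cos2g,
$$
with $pw-1=e$. Between two perigees, $g$ changes by $\nu\delta+O(\delta^2)$, while $w$ and $p$ change by $O(\delta^2)$. Therefore, up to $O(\delta^3)$,
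$$
\Delta r=\frac{\Delta Q}{2e}+\frac{\delta^2\nu}{4p}\,\partial_g\cos2g=\delta^2\nu\,\frac{4-e}{16p}\,\partial_g\cos2g .
$$
Eq. (4) follows on separating the mean in $h$ in Eq. (5). ∎

**Definition 4 (Nondegenerate field).** The field $W$ is *nondegenerate* if, for some $e_0$, the function $F_1(I_0,\cdot)$ has a unique global minimum point $g_0$, the function $F_2(I_0,g_0,\cdot)$ has a unique global minimum point $h_0$, and both second derivatives are positive. We denote by $\mathcal G\subset\mathcal E$ the set of fields with this property when the angles are taken modulo $2\pi$.

By Lemma 2, this definition does not depend on $N$.

**Lemma 3.** *Triaxial fields are nondegenerate, with angles modulo $\pi$. The set $\mathcal G$ is open and dense in $\mathcal E$.*

*Proof.* Gauss's equations for $a$ and $e$ show that, as $e_0\to0$, the function $B$ converges with all its derivatives to
$$
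B^0=\int_0^{2\pi}\big(\sin t\;\partial_rW-2(1-\cos t)\,\partial_\lambda W\big)\,dt .
$$
Here $W$ is evaluated at $x+iy=r\cos\lambda\,e^{i(h-\Omega t)}$, $z=r\sin\lambda$, with $r=1$ and $\lambda=g+t$.

For a triaxial field $\bar B=0$, so Eq. (4) gives $g_0=\pi/2$. For $W=(x+iy)^2/r^5$, the function $B(\pi/2,h)$ is a multiple of $e^{2ih}$, with a coefficient tending to
$$
\int_0^{2\pi}\big(-\tfrac54\sin t-2\sin2t+\tfrac74\sin3t\big)e^{-2i\Omega t}dt=\frac{60(1-2\Omega^2)(e^{-4\pi i\Omega}-1)}{(1-4\Omega^2)(4-4\Omega^2)(9-4\Omega^2)}\ne0 .
$$
Taking real parts, for small $e_0$ the function $F_2(\pi/2,h)$ is a constant plus a nonzero sinusoid in $2h$. This proves the first assertion.

Openness of $\mathcal G$ follows from Eq. (4), because $\beta/2\pi$ is Diophantine and $B$ depends continuously on $W$ in every $C^k$ norm.

For density, let $\bar W$ be the mean of $W$ in longitude. It depends only on $r$ and $\sin\lambda$, so an integration by parts gives
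$$
\bar B^0=j(W)\cos g,\qquad j(W)=\int_0^{2\pi}\sin\lambda\,(\partial_r\bar W+2\bar W)\,d\lambda .
$$
The zonal harmonic $P_3(z/r)/r^4$ has $j=-3\pi/4$, so we may assume $j(W)\ne0$. As $e_0\to0$, the function $F_1$ tends, up to a constant, to $-\frac12\sin^2g-\frac{2j}{3\pi}\sin g$. For small $e_0$ it thus has a unique nondegenerate global minimum point $g_0$, near $\pi/2$ or $-\pi/2$.

Now let $W_1=4(x+iy)(5z^2-r^2)/r^7$. For this field $B$ is a multiple of $e^{ih}$. At $g=\pm\pi/2$ the limiting coefficient is, up to sign,
$$
\int_0^{2\pi}(-1-2\cos t+8\cos2t-30\cos3t+25\cos4t)\,e^{-i\Omega t}dt,
$$
which equals
$$
i\Omega(1-e^{-2\pi i\Omega})\Big(\frac1{\Omega^2}-\frac2{1-\Omega^2}+\frac8{4-\Omega^2}-\frac{30}{9-\Omega^2}+\frac{25}{16-\Omega^2}\Big).
$$
The last factor exceeds $4-\frac83+2-\frac{24}7+\frac{25}{16}>0$.

Fix a small $e_0$. Adding $\operatorname{Re}(\zeta W_1)$ to $W$, with $\zeta\in\mathbb C$, leaves $\partial_gF_1$ unchanged. Up to a constant, it adds $\operatorname{Re}(\zeta c\,e^{ih})$ to $F_2(g_0,h)$, with $c\ne0$. The minimum value is concave in $\zeta$, and the minimum point is unique wherever this value is differentiable, hence for almost every $\zeta$. A degenerate critical point at $h$ determines $\zeta$ as a smooth function of $h$, so degeneracy occurs only on a null set. ∎

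### 3.3 Invariant tori grazing the atmosphere

**Proposition 1.** *Let $W$ be nondegenerate and $\delta>0$ small enough. There are a box $\mathcal B$ in the coordinates $(\alpha,s)$ and a smooth embedding $\Psi$ of $\mathcal B\times\mathbb T^3$, with $\Psi=\Phi_\delta+O(\delta^{10})$ in $C^{20}$, such that the following properties hold for $F=F_\Psi$.*

1. *$F(I,\cdot)$ has a unique global minimum point $\phi^*(I)$, which is nondegenerate. The minimum value $m(I)$ satisfies $\partial_s^2m<0$, and $\partial_sm=0$ on a smooth graph $s=s^*(\alpha)$.*
2. *The function $\bar m(\alpha)=m(\alpha,s^*(\alpha))$ satisfies $\partial_{\alpha_1}\bar m>0$. The set $\bar m=1$ is a curve $\alpha=(\psi(y),y)$ with $\psi''\ne0$.*
3. *Write the drift in the chart $\Psi$ as $\dot I=X$, $\dot\theta=\omega(I)+Y$. Call $I$ **flat** if $X$ and $Y$ vanish with all their derivatives on $\{I\}\times\mathbb T^3$. For $y$ in a set $\mathcal Y$ of positive measure, the action given by $\alpha=(\psi(y),y)$, $s=s^*(\alpha)$ is flat.*
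4. *If $W$ is triaxial, $\Psi$ commutes with $\mathcal R$.*

*Proof.* In this proof, constants do not depend on $\delta$.

*Step 1: the function $F^0$.* By Eq. (3), the equations
$$\delta^{-1}\partial_gF^0=0,\qquad\delta^{-2}\partial_hF^0=0 \tag{6}$$
are analytic up to $\delta=0$. Their Jacobian in $\phi$ at $(I_0,g_0,h_0)$, $\delta=0$, is triangular and invertible, so they have an analytic local solution. As $(I,\delta)\to(I_0,0^+)$, any global minimum point of $F^0$ satisfies first $g\to g_0$ and then $h\to h_0$. It is therefore that solution. The minimum value is analytic in $(I,\delta)$ and equals $r_p(I)$ at $\delta=0$.

We check 1) and 2) at $\delta=0$, in the coordinates $(\alpha_1/\delta,\alpha_2,s)$. By Eq. (1), fixing the first two coordinates fixes $L$ and gives
$$G(s)=G(0)-\frac{5s^2}{4G(0)}+O(s^4).$$
Since $\partial_Gr_p>0$, the function $r_p$ has a nondegenerate maximum at $s=0$, and this maximum has a positive derivative in $\alpha_1/\delta$. The equation $r_p=1$ reads $G^2=2-L^{-2}$, that is,
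$$
\alpha_1/\delta=-\tfrac34\big(2-(-\alpha_2/\Omega)^{-2/3}\big)^{-2}.
$$
The right side has a negative second derivative. By the implicit function theorem, 1) and 2) hold for $F^0$, with $|\psi''|\ge c\delta$. Let $I_*=I_0+O(\delta)$ be an action on the resulting curve.

*Step 2: the tori.* The map $I\mapsto(\omega_1,\omega_2/\delta,(\omega_3+\Omega)/\delta)$ is analytic up to $\delta=0$. Its Jacobian at $(I_0,0)$ is triangular, with diagonal $-3L_0^{-4}$, $3L_0^{-3}G_0^{-5}$, $-\frac32L_0^{-3}G_0^{-5}$. Hence $\|(\partial_I\omega)^{-1}\|\le C/\delta$, and $\omega$ has an analytic inverse $I(\xi)=I_0+O(\delta)$ on the complex ball of radius $3\delta^2$ about $\omega(I_*)$. Let $O$ be the concentric real ball of radius $\delta^2$.

Substitute $I=I(\xi)+\delta^{N/2}J$ in $\mathcal H\circ\Phi_\delta$ and divide by $\delta^{N/2}$. Up to a constant, we obtain $\xi\cdot J+P$ with $P=O(\delta^{N/2})$. Apply Property 1 of the Appendix with $\kappa=\delta^6$, and set
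$$
\Psi(I,\theta)=\Phi_\delta\big(I(\xi(\omega))+\delta^{N/2}J(\theta,\omega),\ \Theta(\theta,\omega)\big),\qquad\omega=\omega(I).
$$
For a fixed large $N$, we have $\Psi=\Phi_\delta+O(\delta^{10})$ in $C^{20}$ on $|I-I_*|<c\delta^2$. The functions $X,Y$ are bounded in $C^{19}$ and vanish whenever $\omega(I)\in O_\kappa$. A smooth function vanishing on a set vanishes to infinite order at the density points of that set. So $I$ is flat whenever $\omega(I)$ is a density point of $O_\kappa$.

*Step 3: symmetry.* Let $W$ be triaxial, and put $\mathcal R'=\Psi^{-1}\mathcal R\Psi$. Fix $I$ such that $\omega=\omega(I)$ is a density point of $O_\kappa$. Write $\mathcal R'(I,-\theta)=(I+f(\theta),\theta+\tilde f(\theta))$, where $f,\tilde f=O(\delta^{10})$ in $C^{20}$. Since $\mathcal R'$ reverses the drift,
$$
\omega\cdot\partial_\theta f=X,\qquad \omega\cdot\partial_\theta\tilde f=\omega(I+f)-\omega(I)+Y,
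$$
with $X,Y$ evaluated at $(I+f,\theta+\tilde f)$. Both vanish to second order in $f$. By the product inequality, their $C^{15}$ norms are at most $C\|f\|_{C^{15}}\|f\|_{C^0}$.

Let $\bar f$ be the mean of $f$. Solving the first equation in Fourier series gives $\|f-\bar f\|_{C^0}\le C\kappa^{-1}\delta^{10}\|f\|_{C^0}$. Averaging the second gives $|\bar f|\le C\delta^9\|f\|_{C^0}$. Thus $f=0$, and then $\tilde f$ is constant.

Now change coordinates by the near-identity map $\frac12(\mathrm{id}+\mathcal R\mathcal R')$, on a slightly smaller ball. It conjugates $\mathcal R'$ to $\mathcal R$, and it is a translation on each of the tori just considered. These tori account for almost all of $O_\kappa$ in the ball. The new chart therefore satisfies 4) and retains the conclusions of Step 2.

*Step 4: the function $F$.* We have $F=F^0+O(\delta^{10})$ in $C^{10}$. Thus Eq. (6), its solution and the minimum value change by $O(\delta^8)$ in $C^9$. So 1) and 2) hold for $F$, still with $|\psi''|\ge c\delta$, on a box about $I_*$ whose sides are of order $\delta^2$ in the coordinates $(\alpha_1/\delta,\alpha_2,s)$.

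*Step 5: flat actions on the curve.* Along the curve, $k\cdot\omega=\omega_1(k_1+k_2\psi(y)+k_3y)$. For $k\in\mathbb Z^3\setminus\{0\}$, the set of $y$ where $|k\cdot\omega|<2\kappa|k|^{-7}$ has measure at most $C(\kappa/\delta)^{1/2}|k|^{-7/2}$. This follows from the bound on $\psi''$ if $k_2\ne0$, and is immediate otherwise. The sum over $k$ is $O(\delta^{5/2})$, while $y$ ranges over an interval of length $c\delta^2$. Let $\mathcal Y$ be the complement of these sets.

Take $\omega$ corresponding to a point of $\mathcal Y$. In the ball of radius $t$ about $\omega$, the inequality $|k\cdot\omega'|\ge\kappa|k|^{-11}$ can fail only for $|k|\ge(\kappa/t)^{1/8}$. The relative measure of the set where it fails for some $k$ is at most
$$C\sum_{|k|\ge(\kappa/t)^{1/8}}\frac{\kappa}{t}|k|^{-12}\le C(t/\kappa)^{1/8}.$$
So $\omega$ is a density point of $O_\kappa$, which proves 3). ∎

## 4 Controllability

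From now on, $W$ and $\delta$ are fixed as in Proposition 1, and constants may depend on them. We rescale the three angles of the chart to have period $1$, and rescale $\omega$ and $\alpha$ accordingly.

Fix a density point of $\mathcal Y$, and let $I_1$ be the corresponding action. We replace $\mathcal Y$ by its intersection with an interval about this point, which may be taken as short as needed. Equip $\mathbb R^2$ with the Euclidean norm
$$|\xi|^2=\tfrac12\partial_\phi^2F(I_1,\phi^*(I_1))(\xi,\xi).$$
For $I$ near $I_1$ and $\xi$ in a fixed small disc,
$$
0.99|\xi|^2\le F(I,\phi^*(I)+\xi)-m(I)\le1.01|\xi|^2 . \tag{7}
$$
On the rest of the torus, $F-m$ is bounded below by a positive constant.

### 4.1 Resonances near the grazing tori

**Definition 5 ($d$-resonance).** For $\alpha^\circ\in\mathbb Q^2$, put $s^\circ=s^*(\alpha^\circ)$, $I^\circ=(\alpha^\circ,s^\circ)$ and $\Lambda=\mathbb Z\alpha^\circ+\mathbb Z^2$. We call $\alpha^\circ$ a *$d$-resonance* if:

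- (R1) $I^\circ$ is within $d^{1/2}$ of a flat action near $I_1$;
- (R2) $0.35d^2<1-\bar m(\alpha^\circ)<0.4d^2$;
- (R3) $\Lambda$ has a basis with $|b_j-de_j|\le\eta d$, where $e_1,e_2$ is an orthonormal frame and $\eta\le0.01$.

The order $q$ of $\alpha^\circ$ modulo $\mathbb Z^2$ is then comparable to $d^{-2}$. We write $O(d^\infty)$ for a quantity which is $O(d^n)$ for every $n$. By (R1) and Taylor's formula, $X$, $Y$ and their derivatives are uniformly $O(d^\infty)$ for $I=I^\circ+O(d)$.

**Lemma 4.** *Fix an orthonormal frame and $\eta\in(0,0.01]$. For every small $d$ there are at least $c\,d^{-4}$ $d$-resonances for these data, at mutual distances at least $d^3$.*

*Proof.* Let $S$ be the set of $\alpha'=(\psi(y)+t,y)$ with $y\in\mathcal Y$ and $0.36d^2\le1-\bar m(\alpha')\le0.39d^2$. It has area at least $cd^2$, and $|t|\le Cd^2$ on it.

*Step 1: most points of $S$ are good.* Let $D=Rd$, where $R\ge1$ will be fixed later. Call $\alpha'$ *bad* if some nonzero $(k,n)\in\mathbb Z^2\times\mathbb Z$ satisfies
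$$|k|_\infty\le1/D,\qquad|k\cdot\alpha'+n|\le\sigma D^2,$$
and *good* otherwise. Put $f(y)=k_1\psi(y)+k_2y$.

At a bad point, $|f(y)+n|\le CD$. By Property 2 of the Appendix, the values of $y$ for which this happens with $|f'(y)|\le\sqrt\sigma$ have measure at most $C(D^{1/3}+\sigma^{1/18})$.

For the other case, fix $t$ and $k$. The set $|f'|>\sqrt\sigma$ consists of at most two intervals, on each of which $|f'|$ is monotone. On such an interval, consider the set where $f+k_1t$ is within $\sigma D^2$ of an integer, and order its components by increasing $|f'|$. The first has length at most $2\sqrt\sigma D^2$. Each later one is at most $4\sigma D^2$ times as long as the preceding gap. Summing over $k$ gives a measure at most $C\sqrt\sigma$.

These constants do not depend on $R$. We can therefore fix $\sigma\in(0,1)$, independently of $R$, so that at least half of $S$ is good for all small $d$.

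*Step 2: primitive pairs.* We claim that a real $2\times3$ matrix with entries $O(R)$ is within $O(R^{1/2})$ of an integer matrix $(a_{ij})$ whose three $2\times2$ minors have no common factor.

If a nonzero integer $n$ has $j$ distinct prime factors, and one residue is forbidden modulo each, then any $4^j+1$ consecutive integers contain an allowed one, by inclusion and exclusion. Moreover $4^j=|n|^{o(1)}$. We can thus choose, near the prescribed values, first $a_{11}\ne0$, then $a_{12}$ coprime to $a_{11}$, and then $a_{13},a_{21},a_{22}$ with $\Delta=a_{11}a_{22}-a_{12}a_{21}\ne0$. A prime factor of $\Delta$ divides both remaining minors for at most one residue of $a_{23}$. We choose $a_{23}$ to avoid these residues, and the claim follows.

*Step 3: a resonance near each good point.* If $\alpha'$ is good, the lattice of the vectors
$$\big(Dk,\ D^{-2}(k\cdot\alpha'+n)\big)$$
has covolume $1$ and no nonzero vector shorter than $\sigma$. By Minkowski's theorem it has a basis whose matrix and inverse matrix are bounded in terms of $\sigma$.

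Let $e_1^*,e_2^*$ be the dual basis of the frame. Apply Step 2 to the coordinates of the two vectors $(Re_j^*,0)$ in the lattice basis. We obtain $(k^1,n^1),(k^2,n^2)\in\mathbb Z^3$, with a primitive cross product, such that
$$dk^j=e_j^*+O(R^{-1/2}),\qquad k^j\cdot\alpha'+n^j=O(R^{1/2}D^2).$$
Define $\alpha^\circ$ by $k^j\cdot\alpha^\circ+n^j=0$ for $j=1,2$. Then $|\alpha^\circ-\alpha'|\le C_Rd^3$, which gives (R1) and (R2) for small $d$.

Let $q=|\det(k^1,k^2)|$. The cross product is $\pm q(\alpha^\circ,1)$, so $\alpha^\circ$ has order exactly $q$ modulo $\mathbb Z^2$. The lattice $\{\xi:k^1\cdot\xi,\ k^2\cdot\xi\in\mathbb Z\}$ contains $\Lambda$, and contains $\mathbb Z^2$ with index $q$. It therefore equals $\Lambda$. Its basis dual to $k^1,k^2$ satisfies (R3) once $R$ is fixed large enough.

Finally, take a maximal $(2C_R+1)d^3$-separated set of good points. By comparison of areas it has at least $cd^2/d^6$ elements, and the associated resonances are as required. ∎

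### 4.2 Trapping by a resonance

**Lemma 5.** *There is $c_0>0$ such that the following holds for small $d$, for $\varepsilon=c_0d^5$ and for every $d$-resonance. Let a trajectory of $\Sigma_\varepsilon$ be admissible on $[0,\infty)$ or on $(-\infty,0]$, and satisfy $|\alpha-\alpha^\circ|\le d^4$ and $|s-s^\circ|\le d$ at time $0$. Then it stays in the chart, it satisfies $|\alpha-\alpha^\circ|<d^3/2$ at all times, and $\liminf_{|t|\to\infty}r\le1+d^2$.*

*Proof.* We treat positive times, the other case being identical. Choose $c_1>0$ with $\partial_s^2m\le-2c_1$. For a small $c_2\in(0,1/2)$, let
$$\mathcal N=\big\{|\alpha-\alpha^\circ|<c_2d^3,\ \ |s-s^\circ|<(1+c_1^{-1/2})d\big\}.$$
Lift the angles of the chart to the real line and define the *phase*
$$\xi=(g,h)-\ell\alpha^\circ-\phi^*(I)\in\mathbb R^2 .$$
As long as $I=I^\circ+O(d)$, we may use $\ell$ as the independent variable, and
$$
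\Big|\frac{dI}{d\ell}\Big|\le C\varepsilon,\qquad\Big|\frac{d\xi}{d\ell}-(\alpha-\alpha^\circ)\Big|\le C\varepsilon . \tag{8}
$$

Consider an instant at which $I\in\overline{\mathcal N}$, and let $\xi,s$ be the values at that instant. During the next $q+2$ revolutions, Eq. (8) shows that $I$ changes by at most $Cc_0d^3$ and the phase by at most $C(c_0+c_2)d$. We take $c_0,c_2$ small enough for the latter bound to be below $0.005d$.

In the revolution centred at an integer $\ell=n$, put $\phi=(g,h)-(\ell-n)\alpha$. By the intermediate value theorem, at some instant $\ell-n$ equals the minimum point in Eq. (2) for the current $(I,\phi)$. At that instant
$$r=F(I,\phi),\qquad|\phi-\phi^*(I)-\xi-n\alpha^\circ|\le0.01d .$$
As $n$ takes $q$ consecutive values, $n\alpha^\circ$ runs through all of $\Lambda/\mathbb Z^2$. Moreover, (R2) gives $m(I)\le1-0.34d^2-c_1(s-s^\circ)^2$ throughout these revolutions. By Eq. (7) and admissibility, at one of the instants above,
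$$
0<r-1\le1.01\big(\operatorname{dist}(\xi,\Lambda)+0.01d\big)^2-0.34d^2-c_1(s-s^\circ)^2. \tag{9}
$$

By (R3), every point of the plane is within $0.72d$ of $\Lambda$. So Eq. (9) gives $r-1<d^2$ and $|s-s^\circ|<c_1^{-1/2}d$. Next, tile the plane by the parallelograms of $\Lambda$ with sides $b_1,b_2$. A point on an edge is within $0.505d$ of $\Lambda$, which makes the right side of Eq. (9) negative. Hence, while $I\in\overline{\mathcal N}$, the phase remains in a single parallelogram, whose diameter is less than $2d$.

Suppose that $I$ leaves $\mathcal N$. At the first exit we must have $|\alpha-\alpha^\circ|=c_2d^3$. By Eq. (8) and the initial condition, the exit is preceded by an $\ell$-interval of length $c_2d^3/(2C\varepsilon)$ on which $\alpha$ is within $c_2d^3/2$ of its exit value. On that interval, $d\xi/d\ell$ has a component at least $c_2d^3/4$ in a fixed direction. The phase thus moves by at least
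$$\frac{c_2^2d^6}{8C\varepsilon}=\frac{c_2^2}{8Cc_0}\,d .$$
For small $c_0$ this exceeds $2d$, a contradiction. So $I$ stays in $\mathcal N$, and Eq. (9) applies at arbitrarily large times. ∎

We now look for parking orbits in these traps. For $I=(\alpha^\circ,s)$, the *model orbit of phase $\xi$* is the closed curve
$$\ell\mapsto\Psi\big(I,\ell,\phi^*(I)+\xi+\ell\alpha^\circ\big).$$
Its least radius is the minimum of $F(I,\cdot)$ on $\phi^*(I)+\xi+\Lambda$. By Eq. (7), for small $d$,
$$
m(I)\ge1-0.4d^2\ \text{ and }\ \operatorname{dist}(\xi,\Lambda)\ge0.68d\quad\Longrightarrow\quad r\ge1+0.05d^2 \tag{10}
$$
along the model orbit. By (R3), the *central phase* $(b_1+b_2)/2$ is at distance at least $0.697d$ from $\Lambda$.

**Lemma 6.** *For small $d$, the model orbits at the action $I^\circ$ of a $d$-resonance have the following properties.*

1. *Each is within $O(d^\infty)$ of a periodic trajectory whose control is $O(d^\infty)$.*
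2. *If $W$ is triaxial, the one with central phase is within $O(d^5)$ of an uncontrolled periodic trajectory.*
3. *In every case, at least one is within $O(d^5)$ of an uncontrolled periodic trajectory.*

*Proof.* 1) Travelled with $\dot\theta=\omega(I^\circ)$, a model orbit satisfies the uncontrolled equations up to an error $O(d^\infty)$ in $C^1$. Keep its position $\mathbf r(t)$, and define $\mathbf v$ and $\mathbf u$ by the two equations of $\Sigma_\varepsilon$.

2) By Proposition 1, $F$ is even in $\phi$. Uniqueness of the minimum gives $2\phi^*\in\mathbb Z^2$, so $\phi^*$ is constant. Write $b_1+b_2=k-n\alpha^\circ$ with $k\in\mathbb Z^2$ and $n\in\mathbb Z$. Start the drift from
$$\ell=n/2,\qquad(g,h)=\phi^*+k/2,\qquad I=(\alpha,s^\circ),\qquad|\alpha-\alpha^\circ|\le d^{10}.$$
This point is fixed by $\mathcal R$ and has the central phase. When $\ell$ has increased by $q/2$, the pair $(g,h)$ has increased by $\frac q2(\alpha+O(d^\infty))$. By Brouwer's fixed point theorem, for some $\alpha$ this increment is exactly $q\alpha^\circ/2\in\frac12\mathbb Z^2$. The trajectory then meets the fixed set of the reversing involution $\mathcal R$ twice, so it is periodic. It stays within $O(d^8)$ of the model orbit.

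3) Let $T=q/\omega_1(I^\circ)$, so that $T\omega(I^\circ)\in\mathbb Z^3$. For $|I-I^\circ|\le d$, the time-$T$ map of the drift is $(I,\theta+T\omega(I))+O(d^\infty)$ in $C^1$. Since $\partial_I\omega$ is invertible, there are functions $w_0(\theta)$ and $w_1(\theta)$, within $O(d^\infty)$ of $I^\circ$ in $C^1$, such that this map sends $(w_0(\theta),\theta)$ to $(w_1(\theta),\theta)$.

The flow is Hamiltonian, so the pull-backs of $\mathbf v\cdot d\mathbf r$ to the two graphs differ by an exact form on $\mathbb T^3$. Apply Cartan's formula along the straight homotopy between the graphs. It shows that this difference equals, up to another exact form, $M(\theta)(w_1-w_0)\cdot d\theta$, where $M$ is close to the matrix of the symplectic form on the pairs $(\partial_{I_i},\partial_{\theta_j})$. This matrix is invertible, because $\Psi$ is $C^1$-close to a symplectic map. An exact form on $\mathbb T^3$ vanishes somewhere. There $w_1=w_0$, which gives the periodic trajectory. ∎

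### 4.3 Controllability for OTP

Combining Lemmas 4, 5 and 6, we obtain the two main results.

**Theorem 1.** *Let $0<\Omega<1/2$ and let $W$ be triaxial. For every small enough $\delta>0$ there are $c,C,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, there exist at least $c\,\varepsilon^{-4/5}$ free parking orbits which are pairwise $\varepsilon$-separated. Each of them is $\varepsilon$-trapped below altitude $C\varepsilon^{2/5}$.*

**Theorem 2.** *Let $0<\Omega<1/2$. For every $W$ in the open dense set $\mathcal G\subset\mathcal E$ and every small enough $\delta>0$, the conclusion of Theorem 1 holds with free parking orbits replaced by parking orbits whose cost is $O(\varepsilon^n)$ for every $n$.*

*Proof of Theorems 1 and 2.* By Lemma 3, Proposition 1 applies. Put $d=(\varepsilon/c_0)^{1/5}$. Lemma 4 provides at least $c\,\varepsilon^{-4/5}$ resonances. For each, take the periodic trajectory near the model orbit of central phase, given by part 2) of Lemma 6 for Theorem 1 and by part 1) for Theorem 2. It is admissible by Eq. (10), and it is $\varepsilon$-trapped below altitude $d^2$ by Lemma 5.

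Suppose that an admissible trajectory of $\Sigma_\varepsilon$ leads from the orbit of $\alpha^\circ$ to the orbit of another resonance. We continue it forever along the second orbit, whose cost is less than $\varepsilon$. Lemma 5 gives $|\alpha-\alpha^\circ|<d^3/2$ on the second orbit. This is impossible, since the two resonances are at distance at least $d^3$. ∎

All these orbits have negative Keplerian energy. By Remark 1, no two such orbits can be separated when $\delta=0$.

### 4.4 Free orbits without symmetry

Without symmetry, Lemma 6 does not locate the phase of the uncontrolled orbit. We can instead move the atmosphere. Let it be bounded by the sphere of centre $\mathbf c$ and radius $\varrho$, fixed in the rotating axes. In Definitions 2 and 3 and in Eq. (2), $r$ is then replaced by $\|\mathbf r-\mathbf c\|-\varrho+1$.

**Theorem 3.** *Let $0<\Omega<1/2$, let $W\in\mathcal G$, and let $\delta>0$ be small enough. For every $(\mathbf c,\varrho)$ in a residual subset of a neighbourhood of $(\mathbf 0,1)$, there are free parking orbits $\Gamma_1,\Gamma_2,\dots$ and numbers $\varepsilon_j>0$ such that $\Gamma_j$ is $\varepsilon_j$-trapped below altitude $1/j$ and is $\varepsilon_j$-separated from $\Gamma_1,\dots,\Gamma_{j-1}$.*

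*Proof.* Parts 1) and 2) of Proposition 1 are stable under small changes of the sphere, and Step 5 of its proof uses only the length and curvature of the curve. So parts 1) to 3) hold, with the same chart, for all spheres in a neighbourhood $\mathcal U$ of $(\mathbf 0,1)$. Fix a sphere in $\mathcal U$, and choose $I_1$ and the norm for it. Eq. (7) and the constants of Lemma 5 can be taken uniform for the spheres close to it.

For fixed $\alpha$, the point $(s^*,\phi^*)$ is a nondegenerate critical point of $F$ in the variables $(s,\phi)$. We have $\partial_{\mathbf c}F=-\mathbf n$, where $\mathbf n$ is the unit vector from $\mathbf c$ to the perigee. For $\delta=0$ and $\mathbf c=\mathbf 0$, the vector $\mathbf n$ is $(\cos g,\cos i\sin g,\sin i\sin g)$ turned by $h$ about $\mathbf 1_z$, with angles in radians and $\cos i=s/G$. So $(s,\phi)\mapsto\mathbf n$ has rank two, and this persists for small $\delta$ and $\mathbf c$. By the implicit function theorem, $\mathbf c\mapsto(s^*,\phi^*)$ has rank two. Hence, at $I_1$, there is a direction $\mathbf c_1$ in which $s^*$ has derivative zero and $\phi^*$ has a derivative $w\ne0$.

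Choose an orthonormal frame in which $w$ has irrational slope. Then choose $t_1$, and after it $\eta$, so that the segment $\{tdw:0\le t\le t_1\}$ is $0.005d$-dense modulo every lattice satisfying (R3). Lemmas 4 and 6 give a $d$-resonance $\alpha^\circ$ and an uncontrolled periodic trajectory $\Gamma$, close to a model orbit of some phase $\xi$.

Choose $t\in[0,t_1]$ such that $\xi-tdw$ is within $0.005d$ of the central phase modulo $\Lambda$, and move the centre by $td\,\mathbf c_1$. If $\mathcal Y$ was shortened enough and $d$ is small, then $s^*(\alpha^\circ)$ moves by an arbitrarily small multiple of $d$, and the phase of the model orbit becomes $\xi-tdw$ up to an error of the same kind. Next change the radius by $O(d)$, so that $1-\bar m(\alpha^\circ)=0.37d^2$.

For the new sphere, and for all spheres close enough to it, $\alpha^\circ$ is a $d$-resonance. The orbit $\Gamma$ is admissible by Eq. (10), and it is $c_0d^5$-trapped below altitude $d^2$ by Lemma 5.

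Since $d$ is arbitrarily small, for each $n$ there is a dense open subset of $\mathcal U$ on which some free parking orbit is trapped below altitude $1/n$ for some positive thrust. On the intersection of these sets, we choose the $\Gamma_j$ successively, each trapped below an altitude smaller than $1/j$ and smaller than the least altitude of its predecessors. A transfer between $\Gamma_j$ and a predecessor, continued along that predecessor, would contradict the trapping. ∎

For a satellite of variable mass with prescribed dry mass $M_0>0$ and maximum thrust $\tau_{\max}$, the acceleration is at most $\tau_{\max}/M_0$. This gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, or for the fields and spheres of Theorem 3, there are two free parking orbits and $\varepsilon_*>0$ such that no admissible transfer between them exists when $\tau_{\max}\le\varepsilon_*M_0$, whatever the transfer time and the amount of fuel.*

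## 5 Conclusion

For a spherical planet, insertion and de-orbiting have a positive limiting thrust and orbital transfer has none. We have shown that this distinction can be destroyed by an arbitrarily small perturbation of the gravity field. For a rotating planet with small $J_2$ and $C_{22}$ terms as in Theorem 1, transfer also requires a positive thrust, and the number of mutually inaccessible free orbits grows at least like $\varepsilon^{-4/5}$. Theorems 2 and 3 show that the obstruction does not depend on the symmetry of that model.

The results are asymptotic. We have not estimated the admissible range of $\delta$ and $\varepsilon$, and we do not claim that the exponent $4/5$ is optimal. For a generic field with an exactly centred atmosphere, we do not know whether the orbits of Theorem 2 can be chosen free.

## 6 Appendix

The first statement is Theorem 2.1 of Ref. [11], specialized to analytic Hamiltonians by Cauchy's estimates. In the notation of that paper, we take $\tau=11$, $r=\kappa$, $\varsigma=1$ and $L_2$ of order $\kappa^{-1/3}$.

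**Property 1 (KAM theorem with parameters).** *Fix $\sigma>0$. Let $O$ be a ball in a fixed bounded subset of $\mathbb R^3$. Let $O_\kappa$ be the set of $\omega\in O$ at distance at least $\kappa$ from $\partial O$ such that $|k\cdot\omega|\ge\kappa|k|^{-11}$ for all $k\in\mathbb Z^3\setminus\{0\}$, where $|k|=\sum|k_j|$. Let $P(J,\theta,\xi)$ be real analytic and bounded by $\rho$ on the complex domain*
$$|J|<2,\qquad|\operatorname{Im}\theta|<\sigma,\qquad\operatorname{dist}(\xi,O)<\kappa^{1/3}.$$
*If $\kappa$ and $\rho/\kappa^2$ are small enough, there are $C^\infty$ maps $\xi(\omega)$ on $O$ and $(J,\Theta)(\theta,\omega)$ on $\mathbb T^3\times O$ with the following properties. They differ from $\omega$ and $(0,\theta)$ by at most $C_n\rho\,\kappa^{-n-2}$ in $C^n$. For $\omega\in O_\kappa$, the curves $t\mapsto(J,\Theta)(\theta+t\omega,\omega)$ are trajectories of the Hamiltonian $\xi(\omega)\cdot J+P(J,\theta,\xi(\omega))$. The smallness thresholds and the constants $C_n$ are independent of $O$, $\kappa$ and $P$.*

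The second statement is the case of a planar curve in Theorem 1.4 of Ref. [12].

**Property 2 (Small linear forms on a curve).** *Let $\psi$ be smooth with $\psi''(y_0)\ne0$. For every short enough interval about $y_0$ there is $C>0$ with the following property. Let $0<\rho_1\le1$, $\rho_2>0$, $T\ge1$ and $\rho_1\rho_2T\le1$. The set of $y$ in the interval for which some $k\in\mathbb Z^2\setminus\{0\}$ and $n\in\mathbb Z$ satisfy*
$$|k_1\psi(y)+k_2y+n|\le\rho_1,\qquad|k_1\psi'(y)+k_2|\le\rho_2,\qquad|k|_\infty\le T$$
*has measure at most $C\max\big(\rho_1^{1/3},(\rho_1\rho_2T)^{1/9}\big)$.*
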